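# Matroid Rounding, Expected Adjugates and Sharp Spectral Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harvey and Olver round a fractional matroid base while violating a linear matrix inequality by a factor $O(\log n/\log\log n)$. For spanning trees, work on the Kadison–Singer problem has since reduced this factor to a constant. The smallest constant we know of in the literature is $8$.

We prove a rounding theorem with the optimal constant. It holds for every matroid that supports a strongly Rayleigh distribution, and so for every real linear matroid. If the fractional sum has norm at most $\rho$ and each matrix has trace at most $\epsilon$, then some base has norm at most $(\sqrt\rho+\sqrt\epsilon)^2$. This is best possible for all $\rho$ and $\epsilon$. The proof rests on a concavity theorem for the *expected adjugate*, a matrix-valued companion of the expected characteristic polynomial.

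It follows that a graph whose edges have effective conductance at least $\kappa$ has a $4/\kappa$-spectrally-thin spanning tree. Also, every isotropic distribution on unit vectors contains a basis whose frame operator has norm at most $4$, and here $4$ cannot be lowered. Our results are existential.

## 1 Introduction

Many rounding problems ask for a combinatorial object, such as a spanning tree, that imitates a given fractional solution. The combinatorial requirement must hold exactly, while the imitation may be approximate. We study the case in which the object is a matroid base and the quantity to be imitated is a sum of positive semidefinite matrices.

Harvey and Olver [HO] treated this problem by proving a matrix Chernoff bound for pipage rounding. Like all such bounds, theirs deteriorates with the dimension. The interlacing method of Marcus, Spielman and Srivastava [MSS] avoids this dependence. For independent random vectors it gives the bound $(1+\sqrt\epsilon)^2$, but independence confines it to partition matroids.

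Anari and Oveis Gharan [AO] extended the method to strongly Rayleigh distributions, at a price. For isotropic vectors of squared norm at most $\epsilon$, sampled with marginals at most $\rho$, their bound is $4(\rho+\epsilon)+2(\rho+\epsilon)^2$. This is at least twice the independent bound $(\sqrt\rho+\sqrt\epsilon)^2$, and it does not approach the fractional value $\rho$ as $\epsilon\to0$.

We show that no price need be paid.

### 1.1 Motivation and Results

A spanning tree $T$ of a graph $G$ is *$\alpha$-spectrally-thin* if the Laplacians satisfy $L_T\preceq\alpha L_G$. Suppose that every edge has effective conductance at least $\kappa$. The main theorem of [HO] constructs such a tree with $\alpha=O(\frac{\log n}{\kappa\log\log n})$, and the same paper deduces from [MSS] that $\alpha=O(1/\kappa)$ is attainable. The theorem of [AO] gives $\alpha=8/\kappa+8/\kappa^2$.

Recent polynomial-time algorithms for the Kadison–Singer problem [EJ, Ka, SY, JSS, Ba] make the order $1/\kappa$ constructive, with larger constants; see [Ka, Part III, §10]. A proof of the strong thin tree conjecture has also been announced [OAI], but it concerns cuts and gives no spectral bound.

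**Theorem 1.1.** *Every connected graph whose edges have effective conductance at least $\kappa$ has a $4/\kappa$-spectrally-thin spanning tree. Given nonnegative edge costs, the tree can be chosen to cost at most twice the expected cost of a uniform spanning tree.*

As in [HO], a geometric statement lies behind this theorem. For that statement we determine the constant exactly.

**Theorem 1.2.** *Let $w_1,\dots,w_m\in\mathbb R^n$ be unit vectors, and let $p$ be a probability vector with $\sum_ip_iw_iw_i^{\mathsf T}=I/n$. Then there is a basis $\{w_i:i\in S\}$ of $\mathbb R^n$ with $\|\sum_{i\in S}w_iw_i^{\mathsf T}\|\le4$. This is false for every constant smaller than $4$.*

Both results follow from a general rounding theorem, Theorem 3.1. Section 4 also applies it to semidefinite programs, packings of trees and column-subset selection.

Our results have three limitations.

- We improve the bounds but give up the running time. We do not know how to find these trees or bases in polynomial time.
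- We do not treat all matroids.
- For graphs, we only locate the optimal constant in the interval $[2,4]$.

### 1.2 Techniques

We take the following ideas from earlier work.

- By interlacing, it suffices to bound the largest root of an expected characteristic polynomial [MSS, AO]. Matrices of higher rank are then controlled by their traces [Co, Br18].
- An *external field*, which multiplies the probability of a set by a product of element weights, can produce prescribed marginals [AGMOS, AO].
- A sum of two quadratic forms with one positive eigenvalue each again has one positive eigenvalue, provided the forms are suitably linked [ALOV, BH].

We replace the usual barrier argument by two new steps.

The first step concerns the expected adjugate. We prove that it is log-concave in the sense of Nakano, by adapting the third idea to forms with $n$ positive eigenvalues. This notion of concavity is discussed in [Ra], and related matrix-weighted inequalities are used for discrepancy in [AS]. Together with the identity $M\operatorname{adj}M=(\det M)I$, it bounds an averaged resolvent in the Löwner order. The bound has the shape of Lehner's formula from free probability [Le], which also motivates the potentials in [Ka].

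The second step selects the external field. We do not prescribe the marginals of the distribution itself. We prescribe its marginals after each set is reweighted by its characteristic polynomial. These weights can be negative, so we obtain the field from a degree argument instead of a convex program.

## 2 Preliminaries

We write $\chi(S)$ for the indicator vector of $S\subseteq[m]$ and $\vec1$ for the all-ones vector. For numbers or matrices $A_i$, we write $A(S)=\sum_{i\in S}A_i$. The positive semidefinite and positive definite real $n\times n$ matrices form the cones $\mathbb S^n_+$ and $\mathbb S^n_{++}$.

A real polynomial is *stable* if it has no zero whose coordinates all lie in the open upper half-plane. A distribution $\mu$ on the $r$-subsets of $[m]$ is *strongly Rayleigh* if
$$g_\mu(z)=\sum_S\mu(S)\prod_{i\in S}z_i$$
is stable. Its support is then the base family of a matroid [COSW], and we call such a matroid *stable*. The matroid of vectors $u_1,\dots,u_m$ spanning $\mathbb R^r$ is stable: take $g_\mu$ proportional to $\det(\sum_iz_iu_iu_i^{\mathsf T})$. If $\sum_iu_iu_i^{\mathsf T}=I$, this distribution has marginals $\|u_i\|^2$.

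**Fact 2.1** (see [BB, Br07, MSS, Wa]).

1. The polynomial $\det(sI+\sum_jy_ja_ja_j^{\mathsf T})$ is stable.
2. The class of polynomials that are stable or zero is closed under products, limits of bounded degree, positive scaling of a variable, fixing a variable at a real value, and restriction to a real line with nonnegative direction. It is also closed under $1-\partial_y\partial_z$, and under $1-\partial_d$ for every direction $d\ge0$.
3. If $F$ is stable and affine in each of $y$ and $z$, then $F\,\partial_y\partial_zF\le\partial_yF\,\partial_zF$ at every real point.
4. Let $p_0,p_1$ be monic of equal degree, with every convex combination real-rooted. Then the largest root of each convex combination is at least the smaller of their two largest roots.

For a polynomial $F$, let $\Omega(F)=\{w:F(w+d)>0\text{ for all }d\ge0\}$. The next fact is Gårding's theorem [Gå], applied to the homogenization of $F$, which is hyperbolic [BB].

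**Fact 2.2.** Let $F$ be stable, and suppose its top-degree homogeneous part is positive at some $e\ge0$. Then $\Omega(F)$ is a convex connected component of $\{F\ne0\}$, and $\log F$ is concave on it. Moreover, $w\in\Omega(F)$ if and only if $F(w+te)>0$ for all $t\ge0$.

**Claim 2.3.** *Let $F$ be as in Fact 2.2. Let $F'=(1-\partial_d)F$ with $d\ge0$, or let $F'=(1-\partial_y\partial_z)F$ with $F$ affine in each of $y,z$. Then $\Omega(F')\subseteq\Omega(F)$.*

*Proof.* If $w\notin\Omega(F)$, the ray $\{w+te:t\ge0\}$ meets the boundary of $\Omega(F)$ at some point $w'$. Then $F(w')=0$, and $F\ge0$ on the orthant above $w'$. So the derivative being subtracted is nonnegative at $w'$. Hence $F'(w')\le0$ and $w\notin\Omega(F')$. ∎

## 3 Concavity of Expected Adjugates

We first state the rounding theorem. We then reduce it to a bound on roots, derive two inequalities for the expected adjugate, and use them to choose the external field.

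### 3.1 The rounding theorem

**Theorem 3.1.** *Let $P$ be the base polytope of a stable matroid on $[m]$, and let $x\in P$. Let $A_1,\dots,A_m\in\mathbb S_+^n$ and $Z\in\mathbb S^n_{++}$ satisfy $\ell_i:=\operatorname{tr}(Z^{-1}A_i)<1$ for all $i$. Then some base $S$ satisfies*
$$\sum_{i\in S}A_i\ \preceq\ Z+\sum_{i=1}^m\frac{x_i}{1-\ell_i}A_i.\tag{1}$$

**Corollary 3.2.** *Let $P$ and $x$ be as above, and let $\rho,\epsilon>0$. Suppose that $A_i\in\mathbb S^n_+$, $\operatorname{tr}A_i\le\epsilon$ and $\sum_ix_iA_i\preceq\rho I$. Then for every $c\in\mathbb R^m_+$ there is a base $S$ with*
$$\|A(S)\|\le(\sqrt\rho+\sqrt\epsilon)^2\qquad\text{and}\qquad c(S)\le\bigl(1+\sqrt{\epsilon/\rho}\bigr)\,c^{\mathsf T}x.$$

*Proof.* Take $Z=(\epsilon+\sqrt{\rho\epsilon})I$. Then $1/(1-\ell_i)\le1+\sqrt{\epsilon/\rho}$, so (1) gives the first bound.

To obtain both bounds together, use the direct sum of $N$ copies of the matroid, which is stable. We work in $(\mathbb R^n)^N\oplus\mathbb R$. Give the $t$th copy of element $i$ the block-diagonal matrix with $A_i$ in block $t$ and $\delta c_i$ in the last block, where $\delta>0$ is small. Apply Theorem 3.1 with $Z\oplus\dots\oplus Z\oplus1$.

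Each of the $N$ resulting bases satisfies (1) with $\ell_i+\delta c_i$ in place of $\ell_i$. By the last block, the cheapest of them costs at most
$$\frac1{\delta N}+\sum_i\frac{x_ic_i}{1-\ell_i-\delta c_i}.$$
There are finitely many bases, so we may let $N\to\infty$ and then $\delta\to0$. ∎

The following is proved in Appendix C.

**Theorem 3.3.** *For all $\rho,\epsilon>0$, the bound $(\sqrt\rho+\sqrt\epsilon)^2$ is optimal, even for uniform matroids and matrices of rank one.*

### 3.2 Expected characteristic polynomials

Write $A_i=\sum_{j\in J_i}a_ja_j^{\mathsf T}$, with disjoint index sets $J_i$. Let $\nu$ be strongly Rayleigh. In the variables $w=(s,y,z)$, define
$$M=sI+\sum_jy_ja_ja_j^{\mathsf T},\qquad \mathcal E=\prod_{i=1}^m\prod_{j\in J_i}(1-\partial_{y_j}\partial_{z_i}),$$
$$F=\mathcal E\,[\,g_\nu\det M\,],\qquad W=\mathcal E\,[\,g_\nu\operatorname{adj}M\,].$$
We call the symmetric matrix $W$ the *expected adjugate*.

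Both $F$ and $W$ are affine in each $y_j$ and each $z_i$, and $F$ is stable by Fact 2.1. Put $D_i=\sum_{j\in J_i}\partial_{y_j}$. Since $\mathcal E$ commutes with differentiation,
$$\partial_sF=\operatorname{tr}W,\qquad D_iF=\operatorname{tr}(A_iW).\tag{2}$$
Since $\partial_{z_i}^2g_\nu=0$, the factors of $\mathcal E$ indexed by $J_i$ act as $1-D_i\partial_{z_i}$. Therefore
$$F=\sum_S\nu(S)\prod_{i\in S}(z_i-D_i)\det M.\tag{3}$$

Let $p_S(s)=\prod_{i\in S}(1-D_i)\det M\big|_{y=0}$, and let
$$p_\nu(s)=F(s,0,\vec1)=\sum_S\nu(S)p_S(s).$$
This polynomial is monic of degree $n$ and real-rooted. Call $\nu$ *feasible* if all roots of $p_\nu$ are less than $1$.

The next lemma combines arguments from [MSS, AO, Co, Br18]. Appendix A has the proof.

**Lemma 3.4.** *If $\nu$ is feasible, then $A(S)\prec I$ for some $S$ in its support.*

Set $w_0=(1,0,\vec1)$. The top-degree part of $F$ is $g_\nu\det M$, which equals $1$ at $w_0$. By homogeneity, (3) gives $F(tw_0)=t^{r-n}p_\nu(t^2)$. So Fact 2.2, with $e=w_0$, shows that $w_0\in\Omega(F)$ whenever $\nu$ is feasible.

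### 3.3 The expected adjugate

Let $\mathcal V$ be the set of all variables $y_j$ and $z_i$, and let $\partial_0$ denote the identity operator. Consider the symmetric block matrix
$$Q(w)=\bigl[\partial_a\partial_bW(w)\bigr]_{a,b\in\{0\}\cup\mathcal V}.$$
Our main technical result determines its positive index.

**Theorem 3.5.** *For every $w\in\Omega(F)$, we have $W(w)\succ0$, and $Q(w)$ has exactly $n$ positive eigenvalues.*

For $n=1$ this says that $W$ is log-concave. The proof is in Appendix B.

For feasible $\nu$, define
$$R=\frac{W(w_0)}{F(w_0)},\qquad\beta_i=\frac{\partial_{z_i}F(w_0)}{F(w_0)},\qquad\pi=\sum_S\frac{\nu(S)p_S(1)}{p_\nu(1)}\chi(S).$$
The matrix $R\succ0$ plays the role of an averaged resolvent. The vector $\pi$ of *reweighted marginals* is an affine combination of the vectors $\chi(S)$, but it need not be a convex combination.

**Lemma 3.6.** *If $\nu$ is feasible, then*
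$$R^{-1}\succeq I-\sum_i\beta_iA_i\qquad\text{and}\qquad\beta_i\bigl(1-\operatorname{tr}(A_iR)\bigr)\le\pi_i\quad\text{for all }i.$$

*Proof.* Let $j\in J_i$. For any polynomial $h$ that is affine in each $z$-variable, the product rule gives $\mathcal E(y_jh)=(y_j-\partial_{z_i})\mathcal Eh$. Applying $\mathcal E$ to the identity $M\cdot g_\nu\operatorname{adj}M=(g_\nu\det M)I$ therefore yields
$$MW-\sum_iA_i\,\partial_{z_i}W=F\,I.\tag{4}$$
Differentiating in $z_k$, we get
$$M\,\partial_{z_k}W-\sum_iA_i\,\partial_{z_i}\partial_{z_k}W=(\partial_{z_k}F)\,I.\tag{5}$$

Now evaluate everything at $w_0$, where $M=I$. Let $Q'$ be the principal submatrix of $Q$ on the blocks $0,z_1,\dots,z_m$, and let
$$U=\begin{pmatrix}I&0&\cdots&0\\ I&-A_1&\cdots&-A_m\end{pmatrix}.$$
By (4) and (5), the second block row of $UQ'$ is $F\cdot(I,\beta_1I,\dots,\beta_mI)$. Hence
$$\frac1F\,UQ'U^{\mathsf T}=\begin{pmatrix}R&I\\ I&I-\sum_i\beta_iA_i\end{pmatrix}.$$
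By Theorem 3.5, this matrix has at most $n$ positive eigenvalues. The block $R\succ0$ already accounts for $n$ of them. So the Schur complement $I-\sum_i\beta_iA_i-R^{-1}$ is negative semidefinite, which is the first inequality.

For the second, (3) gives $\pi_iF=(1-D_i)\partial_{z_i}F$ at $w_0$. Summing Fact 2.1(3) over $j\in J_i$ and using (2), we find that $D_i\partial_{z_i}F\le\operatorname{tr}(A_iR)\,\partial_{z_i}F$. ∎

### 3.4 Choosing the external field

*Proof of Theorem 3.1.* It suffices to prove the following normalized statement. If $x$ is in the relative interior of $P$ and
$$Z+\sum_i\frac{x_i}{1-\ell_i}A_i\prec I,\tag{6}$$
then some base has $A(S)\prec I$. Indeed, let $X$ be the right-hand side of (1) plus $\delta I$. Conjugate all matrices by $X^{-1/2}$, which does not change the $\ell_i$, and move $x$ slightly into the relative interior. The normalized statement gives a base with $A(S)\prec X$. Now let $\delta\to0$.

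Let $\mu$ be strongly Rayleigh with support equal to the set of bases. Let $\Theta$ be the linear space parallel to the affine hull of $P$. For $\theta\in\Theta$, the distribution $\mu_\theta(S)\propto\mu(S)e^{\theta(S)}$ is strongly Rayleigh.

For $\sigma\in[0,1]$, apply the definitions of Sections 3.2 and 3.3 to the distribution $\mu_\theta$ and the matrices $\sigma A_i$. Define
$$\mathcal U=\{(\sigma,\theta):\mu_\theta\text{ is feasible and }R\prec Z^{-1}\},\qquad\mathcal S=\{(\sigma,\theta)\in\mathcal U:\pi=x\}.$$
The set $\mathcal U$ is open in $[0,1]\times\Theta$, and $\pi-x$ is a continuous map from $\mathcal U$ to $\Theta$.

*The set $\mathcal S$ is compact.* Take a sequence $(\sigma_k,\theta_k)$ in $\mathcal S$. After passing to a subsequence, $\sigma_k\to\sigma$ and $\mu_{\theta_k}\to\nu$, where $\nu$ is strongly Rayleigh. Let $\lambda_1,\dots,\lambda_n$ be the roots of the $k$th polynomial. By (2),
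$$\sum_l\frac1{1-\lambda_l}=\operatorname{tr}R\le\operatorname{tr}Z^{-1}.$$
So all these roots are at most $1-1/\operatorname{tr}Z^{-1}$. The limit $\nu$ is therefore feasible for the matrices $\sigma A_i$. By continuity it has $R\preceq Z^{-1}$ and $\pi=x$.

Apply Lemma 3.6 to this limit. Since $\operatorname{tr}(\sigma A_iR)\le\ell_i<1$, the second inequality gives $\beta_i\le x_i/(1-\ell_i)$. The first inequality and (6) then give
$$R^{-1}\succeq I-\sum_i\frac{x_i}{1-\ell_i}A_i\succ Z.$$
Thus the strict inequality $R\prec Z^{-1}$ survives in the limit.

Suppose that $\theta_k$ is unbounded. Along a subsequence, $\|\theta_k\|\to\infty$ and $\theta_k/\|\theta_k\|$ tends to a unit vector $u\in\Theta$. Then $\nu$ is supported on the bases maximizing $u(S)$. The point $x=\pi$ is an affine combination of their indicator vectors, so it maximizes $u$ over $P$. This is impossible, because $x$ is in the relative interior and $u$ is not constant on $P$. Hence $\theta_k$ is bounded, and a subsequence of $(\sigma_k,\theta_k)$ converges in $\mathcal S$.

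*The set $\mathcal S$ reaches $\sigma=1$.* At $\sigma=0$ we have $p_S(s)=s^n$ and $R=I$, and $I\prec Z^{-1}$ by (6). So $\mathcal U$ contains $\{0\}\times\Theta$, and there $\pi$ is the ordinary marginal vector of $\mu_\theta$.

The map $\theta\mapsto\pi$ at $\sigma=0$ is the mean map of a minimal exponential family. It is a diffeomorphism from $\Theta$ onto the relative interior of $P$, with positive definite derivative. So $\pi-x$ has Brouwer degree $1$ on the slice $\sigma=0$.

For a continuous map on an open subset of $[0,1]\times\Theta$ with compact zero set, the degree is the same on every slice (homotopy invariance; see [De]). Hence $\mathcal S$ contains a point $(1,\theta)$. If $\Theta=\{0\}$, the same conclusion holds because $\mathcal S=\mathcal U$ is nonempty, open and closed in $[0,1]$.

For this $\theta$, the distribution $\mu_\theta$ is feasible for $A_1,\dots,A_m$. Lemma 3.4 completes the proof. ∎

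## 4 Applications

### 4.1 Rounding of semidefinite programs

**Theorem 4.1.** *Let $P$ be the base polytope of a stable matroid. Let $A_1,\dots,A_m,B\in\mathbb S^n_+$ satisfy $\operatorname{im}A_i\subseteq\operatorname{im}B$ and $\operatorname{tr}(B^+A_i)\le\epsilon$, where $\epsilon>0$. If $x\in P$ and $\sum_ix_iA_i\preceq B$, then some base satisfies $A(S)\preceq(1+\sqrt\epsilon)^2B$.*

*Proof.* Apply Corollary 3.2 to the matrices $B^{+/2}A_iB^{+/2}$ with $\rho=1$. Here $B^{+/2}$ is the square root of the pseudoinverse $B^+$. ∎

For matrices of rank one, the hypothesis with $\epsilon=1$ is exactly the width condition $A_i\preceq B$ of [HO, §4.1]. Their factor $O(\log n/\log\log n)$ then becomes $4$.

### 4.2 Rounding an isotropic distribution to a basis

*Proof of Theorem 1.2.* The vectors $u_i=\sqrt{np_i}\,w_i$ satisfy $\sum_iu_iu_i^{\mathsf T}=I$. By Section 2, their matroid is stable and $x=np$ lies in its base polytope. Apply Corollary 3.2 with $A_i=w_iw_i^{\mathsf T}$ and $\rho=\epsilon=1$. Optimality is proved in Appendix C. ∎

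The constant $4$ also holds for the higher-rank version in [HO, Appendix C].

**Theorem 4.2.** *Let $X_1,\dots,X_m\in\mathbb S^n_+$ be nonzero with sum $I$. Then there is a set $S$ with $|S|\le n$ and $0\prec\sum_{i\in S}X_i/\operatorname{tr}X_i\preceq4I$.*

*Proof.* Write $X_i=\sum_ju_{ij}u_{ij}^{\mathsf T}$ and use the matroid of the vectors $u_{ij}$. Apply Corollary 3.2 with $x_{ij}=\|u_{ij}\|^2$, $A_{ij}=X_i/\operatorname{tr}X_i$ and $\rho=\epsilon=1$. Let $S$ consist of the indices $i$ that occur in the resulting basis. ∎

### 4.3 Thin trees

Let $G=(V,E)$ be connected, with parallel edges allowed. Let $L_e$ be the Laplacian of the single edge $e$. Its effective resistance is $R_e=\operatorname{tr}(L_G^+L_e)$, and its effective conductance is $1/R_e$. The numbers $R_e$ are the marginals of the uniform spanning tree.

*Proof of Theorem 1.1.* Use the graphic matroid, with $x_e=R_e$ and $A_e=L_G^{+/2}L_eL_G^{+/2}/R_e$. Then $\operatorname{tr}A_e=1$ and $\sum_ex_eA_e\preceq I$. Corollary 3.2 gives a spanning tree $T$ with
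$$\sum_{e\in T}\frac{L_e}{R_e}\preceq4L_G\qquad\text{and}\qquad c(T)\le2\sum_ec_eR_e.$$
Since $1/R_e\ge\kappa$, we obtain $L_T\preceq(4/\kappa)L_G$. ∎

No constant below $2$ is possible. The complete graph on $n$ vertices has $\kappa=n/2$ and $L_G\preceq nI$. A proper $\pm1$ coloring $f$ of any spanning tree has $f^{\mathsf T}L_Tf=4(n-1)$ and $f^{\mathsf T}L_Gf\le n^2$. So the thinness is at least $(2-2/n)/\kappa$.

When several trees are required, the loss per tree tends to $1$.

**Corollary 4.3.** *Under the hypothesis of Theorem 1.1, let $1\le k\le\kappa$ be an integer. Then $G$ has $k$ edge-disjoint spanning trees whose union $H$ satisfies $L_H\preceq\frac{(1+\sqrt k)^2}{\kappa}L_G$.*

*Proof.* The union of $k$ copies of the graphic matroid is real linear [PW]. The vector $x_e=kR_e$ has entries at most $1$ and is $k$ times a point of the spanning tree polytope. By the matroid union theorem, it lies in the base polytope of the union, whose rank is $k(|V|-1)$. Use the same matrices $A_e$, with $\rho=k$ and $\epsilon=1$. ∎

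Without any hypothesis on conductances, the best possible thinness can be estimated efficiently.

**Corollary 4.4.** *Let $\alpha^*$ be the least spectral thinness of a spanning tree of $G$. Let $\alpha$ be the least number for which some point $x$ of the spanning tree polytope is supported on $\{e:R_e\le\alpha\}$ and satisfies $\sum_ex_eL_e\preceq\alpha L_G$. Then $\alpha\le\alpha^*\le4\alpha$.*

*Proof.* Each edge of an optimal tree has $L_e\preceq\alpha^*L_G$, which means $R_e\le\alpha^*$. So $\alpha\le\alpha^*$. For the other inequality, apply Theorem 4.1 to the support of $x$, with $B=\alpha L_G$ and $\epsilon=1$. ∎

The value $\alpha$ can be approximated in polynomial time by solving one convex program for each distinct value of $R_e$.

### 4.4 Column-subset selection

**Theorem 4.5.** *Let $A$ have unit columns $a_1,\dots,a_m$, and let $k=\lfloor m/\|A\|^2\rfloor$ be the integer part of its stable rank. Then some set $S$ of $k$ linearly independent columns satisfies $\|\sum_{i\in S}a_ia_i^{\mathsf T}\|\le4$.*

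*Proof.* Following [HO, §4.4], truncate the column matroid to rank $k$ and set $x_i=k/m$. A generic projection to $\mathbb R^k$ represents this matroid, so it is stable. For the submatrix $A_J$ on any set $J$ of columns,
$$x(J)\le|J|/\|A\|^2\le\operatorname{rank}A_J.$$
Since $x([m])=k$, the point $x$ lies in the base polytope. Also $\sum_ix_ia_ia_i^{\mathsf T}\preceq I$, so Corollary 3.2 applies. ∎

## Appendix A. Proof of Lemma 3.4

Suppose that an element $i$ has marginal strictly between $0$ and $1$ under $\nu$. Let $\nu_0$ and $\nu_1$ be the conditional distributions given $i\notin S$ and $i\in S$. Every mixture of them arises from $\nu$ by scaling $z_i$, or as a limit of such scalings. So every mixture is strongly Rayleigh, and every convex combination of $p_{\nu_0}$ and $p_{\nu_1}$ is real-rooted. By Fact 2.1(4), one of $\nu_0,\nu_1$ is feasible. Repeating this, we reach a set $S$ in the support of $\nu$ such that all roots of $p_S$ are less than $1$.

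For $T\subseteq S$, let $H_T=\prod_{i\in T}(1-D_i)\det M$. This is a stable polynomial in $(s,y)$ with top-degree part $\det M$. Fact 2.2, with $e=(1,0)$, gives $(1,0)\in\Omega(H_S)$.

Let $d_i$ be the indicator vector of the variables $y_j$ with $j\in J_i$. We claim that if $i\in T$ and $w\in\Omega(H_T)$, then $w-d_i\in\Omega(H_{T-i})$.

Write $H=H_{T-i}$. Claim 2.3 gives $w\in\Omega(H)$. So $t\mapsto H(w+td_i)$ is real-rooted and positive for $t\ge0$. It therefore equals $H(w)\prod_l(1+\gamma_lt)$ with all $\gamma_l>0$, where the product may be empty. Since $H_T(w)>0$,
$$\sum_l\gamma_l=\frac{D_iH(w)}{H(w)}<1.$$
Thus $H$ is positive on the segment from $w$ to $w-d_i$, and the claim follows from Fact 2.2.

Removing the elements of $S$ one at a time, we get $(1,0)-\sum_{i\in S}d_i\in\Omega(\det M)$. This says that $I-A(S)\succ0$. ∎

## Appendix B. Proof of Theorem 3.5

Let $F_k,W_k,Q_k$ be defined like $F,W,Q$, but using only the first $k$ factors of $\mathcal E$. Each $F_k$ is stable and has top-degree part $g_\nu\det M$, so Fact 2.2 applies to it.

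We prove by induction on $k$ that, for every $w\in\Omega(F_k)$, we have $W_k(w)\succ0$ and $Q_k(w)$ has at most $n$ positive eigenvalues. This suffices, since $W_k(w)$ is a principal block of $Q_k(w)$.

**The base case.** At a point of $\Omega(F_0)$ we have $M\succ0$ and $z\in\Omega(g_\nu)$. So $W_0=F_0M^{-1}\succ0$. It remains to show that the Schur complement of $W_0$ in $Q_0$ is negative semidefinite. Its blocks are
$$C_{ab}=\partial_a\partial_bW_0-(\partial_aW_0)W_0^{-1}(\partial_bW_0),\qquad a,b\in\mathcal V.$$

Put $E_a=M^{-1/2}(\partial_aM)M^{-1/2}$, $f_a=\partial_a\log F_0$ and $f_{ab}=\partial_a\partial_b\log F_0$. Differentiating $W_0=F_0M^{-1}$ gives
$$F_0^{-1}M^{1/2}(\partial_aW_0)M^{1/2}=f_aI-E_a,$$
$$F_0^{-1}M^{1/2}(\partial_a\partial_bW_0)M^{1/2}=(f_{ab}+f_af_b)I-f_aE_b-f_bE_a+E_aE_b+E_bE_a.$$
Hence
$$F_0^{-1}M^{1/2}C_{ab}M^{1/2}=f_{ab}I+E_bE_a,\qquad\text{where}\quad f_{ab}=\partial_a\partial_b\log g_\nu-\operatorname{tr}(E_aE_b).$$
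So, for arbitrary vectors $\xi_a\in\mathbb R^n$, we must prove that
$$\sum_{a,b}(\partial_a\partial_b\log g_\nu)\,\xi_a^{\mathsf T}\xi_b\;-\;\sum_{a,b}\operatorname{tr}(E_aE_b)\,\xi_a^{\mathsf T}\xi_b\;+\;\sum_{a,b}\xi_a^{\mathsf T}E_bE_a\xi_b\ \le\ 0.$$

The first sum is nonpositive because $\log g_\nu$ is concave on $\Omega(g_\nu)$. For the other two, define the tensor $T_{pql}=\sum_a(\xi_a)_p(E_a)_{ql}$. The second sum equals $\sum_{p,q,l}T_{pql}^2$, and the third equals $\sum_{p,q,l}T_{pql}T_{qpl}$. By Cauchy–Schwarz, the third is at most the second.

**The inductive step.** Let the $k$th factor be $1-\partial_y\partial_z$, where $y$ and $z$ now denote two single variables with coordinate vectors $e_y,e_z$. Fix $w\in\Omega(F_k)$. By Claim 2.3, $w\in\Omega(F_{k-1})$. Write
$$F_{k-1}(w+te_y+t'e_z)=c_0+c_1t+c_2t'+c_3tt'.$$
All four coefficients are nonnegative, and $c_0-c_3=F_k(w)>0$. Because $c_1,c_2\ge0$, we can choose $\alpha>0$ with
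$$|c_1\alpha-c_2/\alpha|<c_0-c_3.$$
Let $h=\alpha e_y-\alpha^{-1}e_z$. For $|t|\le1$,
$$F_{k-1}(w+th)=c_0+t(c_1\alpha-c_2/\alpha)-c_3t^2>0.$$
By Fact 2.2, both points $w^\pm=w\pm h$ lie in $\Omega(F_{k-1})$.

Any polynomial $H$ that is affine in each of $y$ and $z$ satisfies
$$(1-\partial_y\partial_z)H(w)=\tfrac12H(w^+)+\tfrac12H(w^-).$$
Applying this entrywise, we get
$$W_k(w)=\tfrac12W_{k-1}(w^+)+\tfrac12W_{k-1}(w^-),\qquad Q_k(w)=\tfrac12Q_{k-1}(w^+)+\tfrac12Q_{k-1}(w^-).\tag{7}$$
In particular $W_k(w)\succ0$.

We now find one subspace of codimension at most $n$ on which both forms $Q_{k-1}(w^\pm)$ are nonpositive. The two points have a common upper corner
$$w^*=w^++2\alpha^{-1}e_z=w^-+2\alpha e_y.$$
Define
$$\mathcal N=\Bigl\{\xi=(\xi_b)_{b\in\{0\}\cup\mathcal V}\ :\ \sum_b\partial_bW_{k-1}(w^*)\,\xi_b=0\Bigr\}.$$
This subspace is cut out by $n$ linear equations.

For $u\in\mathbb R^n$, let $\hat u$ be the block vector with $u$ in block $0$, with $2\alpha^{-1}u$ in block $z$, and with zeros elsewhere. Every matrix $\partial_bW_{k-1}$ is affine in $z$, so
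$$\hat u^{\mathsf T}Q_{k-1}(w^+)\,\xi=u^{\mathsf T}\sum_b\partial_bW_{k-1}(w^*)\,\xi_b,\tag{8}$$
$$\hat u^{\mathsf T}Q_{k-1}(w^+)\,\hat u=u^{\mathsf T}W_{k-1}(w^++4\alpha^{-1}e_z)\,u.\tag{9}$$
The point in (9) lies in $\Omega(F_{k-1})$. By induction, $Q_{k-1}(w^+)$ is therefore positive definite on the $n$-dimensional space of vectors $\hat u$. By (8), every $\xi\in\mathcal N$ is orthogonal to that space under this form.

If the form were positive at some $\xi\in\mathcal N$, it would be positive definite on a space of dimension $n+1$. That contradicts the induction hypothesis, so $Q_{k-1}(w^+)$ is nonpositive on $\mathcal N$.

The same argument applies at $w^-$, using the vectors with $u$ in block $0$ and $2\alpha u$ in block $y$. It leads to the same point $w^*$, and hence to the same subspace $\mathcal N$. By (7), $Q_k(w)$ is nonpositive on $\mathcal N$, so it has at most $n$ positive eigenvalues. ∎

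## Appendix C. Proofs of optimality

We use Gaussian concentration for sums of functions of singular values, in the manner of [GZ].

**Claim C.1.** *Fix $\gamma>0$, $\delta\in(0,1)$ and an integer $D>\max\{4,\gamma\}$. For all large $n$ there is an $n\times Dn$ matrix $V$ such that:*

1. *every column $v_i$ has norm between $1-\delta$ and $1+\delta$;*
2. *all $n$ singular values of $V$ lie in $[\sqrt D-2,\sqrt D+2]$;*
3. *every submatrix consisting of $\lfloor\gamma n\rfloor$ columns has norm at least $1+\sqrt\gamma-\delta$.*

*Proof.* Take independent $N(0,1/n)$ entries. By standard estimates, the first two properties hold with probability tending to $1$.

Fix a set of $\lfloor\gamma n\rfloor$ columns, let $\sigma_l$ be the singular values of the submatrix they form, and put
$$Y=\sum_l\max\{0,\ \sigma_l-(1+\sqrt\gamma-\delta)\}.$$
By the Marchenko–Pastur law, $\mathbb E\,Y\ge cn$ for large $n$, where $c=c(\gamma,\delta)>0$.

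The vector of singular values is $1$-Lipschitz in the Frobenius norm and has at most $n$ entries. So $Y$ is $\sqrt n$-Lipschitz in the matrix, and hence $1$-Lipschitz in the underlying standard Gaussians. It follows that $\mathbb P[Y=0]\le e^{-c^2n^2/2}$. A union bound over at most $2^{Dn}$ sets of columns gives the third property. ∎

*Proof of Theorem 3.3.* By scaling, assume $\epsilon=1$. Apply Claim C.1 with $\gamma=\rho$. Use the uniform matroid of rank $r=\lfloor\rho n\rfloor$, with $x_i=r/(Dn)$. Let $A_i=v_iv_i^{\mathsf T}/K$, where $K=\max\{1+\delta,\,1+2/\sqrt D\}^2$.

Then $\operatorname{tr}A_i\le1$ and $\sum_ix_iA_i\preceq\rho I$. Every base has $\|A(S)\|\ge(1+\sqrt\rho-\delta)^2/K$. Let $\delta\to0$ and $D\to\infty$. ∎

*Proof of optimality in Theorem 1.2.* Apply Claim C.1 with $\gamma=1$, and put $\eta=2/\sqrt D$. Define
$$u_i=(VV^{\mathsf T}/D)^{-1/2}v_i,\qquad w_i=\frac{u_i}{\|u_i\|},\qquad p_i=\frac{\|u_i\|^2}{Dn}.$$
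Then $\sum_ip_iw_iw_i^{\mathsf T}=I/n$, and taking traces shows that $p$ is a probability vector.

The eigenvalues of $VV^{\mathsf T}/D$ lie in $[(1-\eta)^2,(1+\eta)^2]$, so $\|u_i\|\le(1+\delta)/(1-\eta)$. Thus every set $S$ of size $n$ satisfies
$$\Bigl\|\sum_{i\in S}w_iw_i^{\mathsf T}\Bigr\|\ \ge\ \frac{(1-\eta)^2}{(1+\eta)^2(1+\delta)^2}\,(2-\delta)^2.$$
The right-hand side tends to $4$ as $\delta\to0$ and $D\to\infty$. ∎
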